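# Exactness and Complexity of Bandlimited Conditioning over the Permutation Group

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uncertainty about a ranking or an assignment is described by a distribution over $n!$ permutations, which can be made tractable by keeping only its low-order Fourier coefficients. Huang, Guestrin and Guibas showed how to apply Bayes rule to these coefficients by *Kronecker conditioning*, and gave a sufficient condition for an output coefficient to be exact. We replace their condition by a closed-form criterion that is necessary and sufficient, for every $n$ and all bandlimits. Where the criterion fails, no algorithm can recover the coefficient. For two consecutive observations, deciding exactness is coNP-complete. We also determine the arithmetic cost of conditioning: for all fixed orders, we express its exponent exactly through the exponents of rectangular matrix multiplication. For an arbitrary first-order likelihood, our algorithm takes an optimal $O(D^2)$ operations, where $D$ is the largest degree of a maintained irreducible. The bound for Kronecker conditioning is $O(D^3n^2)$, and $O(D^2n^2)$ had been conjectured.

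**Keywords:** Permutations; Bandlimited Inference; Kronecker Products; Dominance Order; Matrix Multiplication

## 1 Introduction

In tracking, ranking and voting, the hidden state is often a permutation. Suppose, for example, that cameras follow $n$ people through a building. Each time two people meet, the system may exchange their labels, and each time someone is recognized, it learns a little about the true labeling. Keeping a posterior over labelings is known as *identity management* (Shin et al., 2003). The posterior has $n!$ entries, so it has to be compressed.

Following the spectral approach of (Diaconis, 1988), both (Kondor et al., 2007) and (Huang et al., 2008; 2009) compress it to a band of low-order Fourier coefficients. Mixing events act on each coefficient separately and cause no error. Observations couple different coefficients, which raises two questions: which outputs are still correct, and how much work does it take to compute them?

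(Huang et al., 2008) give a partial answer to each. Their Theorem 21 shows that if all coefficients up to order $p$ are kept and the likelihood has order $q\le p$, then the posterior is exact up to order $p-q$. Their Proposition 19 computes the update from Kronecker products and Clebsch-Gordan matrices. For a first-order likelihood this takes $O(D^3n^2)$ operations, where $D=\Theta(n^p)$ is the largest maintained degree, and they conjecture that sparsity lowers the cost to $O(D^2n^2)$.

In this work we answer both questions sharply. Theorem 4 states that, with bandlimit $\alpha$ for the prior and $\beta$ for the likelihood, the posterior is exact at a partition $\nu\neq(n)$ if and only if

$$\min_{i,j\ge0}\Big(ijk+\sum_{l>i}\nu_l+\sum_{l>j}\beta_l\Big)\le\sum_l\min(\alpha_l,k)\qquad\text{for all }k\ge1 .$$

The earlier theorem comes from the single term $i=j=1$, and the other terms can double the range of exact orders. Theorem 12 gives a new conditioning algorithm for all fixed orders, together with a lower bound of the same exponent. A first-order observation can be absorbed in time linear in the number of stored coefficients. Conditioning a second-order summary on a general second-order observation has the same exponent as multiplying two $n^2\times n^2$ matrices.

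## 2 Filtering with a bandlimit

### 2.1 Fourier coefficients and bands

For a partition $\lambda$ of $n$, let $\rho_\lambda$ be the corresponding irreducible representation of $S_n$, of degree $d_\lambda$. We use the Gel'fand-Tsetlin basis. In this basis the matrices are real and orthogonal, and the restriction to $S_{n-1}$ is block diagonal, with one block $\rho_\mu$ for each $\mu$ obtained by removing a box from $\lambda$. With $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, the Fourier transform and its inverse are

$$\hat f_\lambda=\sum_\sigma f(\sigma)\rho_\lambda(\sigma),\qquad f(\sigma)=\frac1{n!}\sum_\lambda d_\lambda\langle\hat f_\lambda,\rho_\lambda(\sigma)\rangle. \tag{2.1}$$

We write $\mathbb E$ for the uniform average over $S_n$, $X(\sigma)$ for the $n\times n$ permutation matrix, and $\tau_\beta$ for the permutation representation on tabloids of shape $\beta$. The *order* of $\lambda$ is $n-\lambda_1$, its conjugate is $\lambda'$, and $\trianglerighteq$ is the dominance ordering. We also set

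$$\lambda_{>i}=\sum_{l>i}\lambda_l,\qquad \operatorname{col}_k(\lambda)=\sum_l\min(\lambda_l,k).$$

We use the following standard facts (James & Kerber, 1981).

1. $\rho_\lambda$ occurs in $\tau_\beta$ if and only if $\lambda\trianglerighteq\beta$.
2. $\lambda\trianglerighteq\mu$ if and only if $\operatorname{col}_k(\lambda)\le\operatorname{col}_k(\mu)$ for all $k\ge1$.
3. $\rho_\lambda$ occurs in $\operatorname{sgn}\otimes\tau_{\kappa'}$ if and only if $\lambda\trianglelefteq\kappa$.
4. $\tau_\nu\otimes\tau_\beta\equiv\bigoplus_M\tau_{\operatorname{sh}(M)}$. Here $M$ ranges over *tables*, meaning nonnegative integer matrices with row sums $\nu$ and column sums $\beta$, and $\operatorname{sh}(M)$ lists the entries in decreasing order. The same holds for three factors, using three-dimensional tables with prescribed plane sums.
5. $\rho_\lambda$ occurs in $X^{\otimes k}$ if and only if $\lambda$ has order at most $k$. In that case $d_\lambda\le n^k$.

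For a representation $Y$, let $V(Y)$ be the space of functions spanned by its matrix entries. This space is translation invariant, and it is the orthogonal sum of the spaces $V(\rho_\lambda)$ over the constituents of $Y$. The space $V(Y\otimes Y')$ is spanned by products of functions from $V(Y)$ and $V(Y')$.

A function is *$\alpha$-bandlimited* if it lies in $V(\tau_\alpha)$, that is, if its coefficients vanish unless $\lambda\trianglerighteq\alpha$. Suppose $\alpha$ has fixed order $p$ and $n\ge 2p$. Then the band contains $(n-p,p)$, whose degree is $\binom np-\binom n{p-1}$. So its largest degree is $D=\Theta(n^p)$, and it holds $\Theta(n^{2p})$ scalar coefficients.

### 2.2 The bandlimited filter

Given a prior $P$, mixing distributions $Q_1,\dots,Q_T$ and nonnegative likelihoods $L_1,\dots,L_T$, the true filter computes

$$f_0=P,\qquad f_t=L_t\cdot(Q_t*f_{t-1}),$$

where $[Q*f](\sigma)=\sum_{\sigma'}Q(\sigma')f(\sigma'^{-1}\sigma)$. The posterior is $f_T$ divided by its sum. Let $\Pi$ be the orthogonal projection onto $V(\tau_\alpha)$. The *bandlimited filter* computes

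$$\tilde f_0=\Pi P,\qquad\tilde f_t=\Pi\big(L_t\cdot(Q_t*\tilde f_{t-1})\big),$$

and divides $\tilde f_T$ by its sum. These are Algorithms 1 and 2 of (Huang et al., 2008), with normalization postponed to the end. As in their Theorem 21, no projection onto the marginal polytope is applied.

## 3 Exactness of bandlimited conditioning

A coefficient might be wrong because the filter handles its data poorly, or because the data do not determine the coefficient. We will see that, in the worst case, only the second reason arises.

**Definition 1.** Fix a bandlimit $\alpha$, likelihood bandlimits $\beta^1,\dots,\beta^T$, and $\nu\ne(n)$. Consider all priors, all mixing distributions, and all nonnegative $L_t\in V(\tau_{\beta^t})$ for which the true posterior is defined. The filter is *exact at $\nu$* if it always returns the true posterior coefficient at $\nu$. That coefficient is *recoverable* if it is some function of $\Pi P$, the $Q_t$ and the $L_t$.

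We exclude $\nu=(n)$ because the posterior coefficient there is always 1. We say that a representation is *in band* if all of its constituents dominate $\alpha$.

### 3.1 Tensor products that stay in band

**Proposition 2.** *For partitions $\alpha,\beta,\nu$ of $n$, the following are equivalent.*

1. *$\rho_\nu\otimes\tau_\beta$ is in band.*
2. *$\tau_\nu\otimes\tau_\beta$ is in band.*
3. *For every $k\ge1$,*
$$\min_{i,j\ge0}\big(ijk+\nu_{>i}+\beta_{>j}\big)\le\operatorname{col}_k(\alpha). \tag{3.1}$$

*Proof.* Statement 2 implies Statement 1, since $\rho_\nu$ occurs in $\tau_\nu$.

Now assume Statement 1, and let $\rho_\kappa$ occur in $\tau_\nu\otimes\tau_\beta$. Put $Z=\operatorname{sgn}\otimes\tau_{\kappa'}$. By Fact 3, $Z$ shares a constituent with $\tau_\nu\otimes\tau_\beta$. All characters are real, so $Z\otimes\tau_\beta$ shares a constituent $\rho_\mu$ with $\tau_\nu$, and $\mu\trianglerighteq\nu$.

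By Facts 3 and 4, the constituents of $Z\otimes\tau_\beta$ form a downward closed set in the dominance ordering. Hence $\rho_\nu$ occurs in $Z\otimes\tau_\beta$. Moving $\tau_\beta$ back to the other side, $\rho_\nu\otimes\tau_\beta$ shares a constituent $\rho_\lambda$ with $Z$. Then $\kappa\trianglerighteq\lambda\trianglerighteq\alpha$, which proves Statement 2.

By Facts 1, 2 and 4, the equivalence of Statements 2 and 3 follows from the identity

$$\max_M\ \operatorname{col}_k(\operatorname{sh}(M))=\min_{i,j\ge0}\big(ijk+\nu_{>i}+\beta_{>j}\big), \tag{3.2}$$

where $M$ ranges over tables with margins $\nu$ and $\beta$. To prove it, build a network with an arc of capacity $\nu_u$ from the source to row $u$, an arc of capacity $k$ from each row to each column, and an arc of capacity $\beta_v$ from column $v$ to the sink.

A table $M$ gives the flow $\min(M_{uv},k)$, of value $\operatorname{col}_k(\operatorname{sh}(M))$. Conversely, an integer flow can be increased entrywise to a table, because the unused row and column capacities have equal totals. So the left side of Equation 3.2 is the maximum flow. A cut with $i$ rows on the source side and $j$ columns on the sink side has capacity at least $ijk+\nu_{>i}+\beta_{>j}$, with equality when these are the largest rows and columns. Taking $i$ or $j$ beyond the number of parts cannot lower this expression. So the right side is the minimum cut. □

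### 3.2 From representations to posteriors

The posterior is a ratio, so errors in its numerator and denominator might conceivably cancel. The next lemma shows that they cannot do so for all inputs.

**Lemma 3.** *For $\nu\ne(n)$, the following are equivalent: (a) the filter is exact at $\nu$; (b) the coefficient at $\nu$ is recoverable; (c) $\rho_\nu\otimes\tau_{\beta^1}\otimes\cdots\otimes\tau_{\beta^T}$ is in band.*

*Proof.* For $I\subseteq\{1,\dots,T\}$, let $Y_I=\bigotimes_{t\in I}\tau_{\beta^t}$, with $Y_\emptyset$ trivial. Each $\tau_\gamma$ contains the trivial representation, so enlarging $I$ can only add constituents to $Y_I$. By Fact 4, $Y_I$ is a sum of representations $\tau_\gamma$. Proposition 2 applied to each summand gives

$$\rho_\nu\otimes Y_I\text{ in band}\iff\tau_\nu\otimes Y_I\text{ in band}\ \Longrightarrow\ Y_I\text{ in band}. \tag{3.3}$$

*(c) implies (a).* Let $\mathcal V_t=V\big((\rho_{(n)}\oplus\rho_\nu)\otimes Y_{\{t+1,\dots,T\}}\big)$. By (c) and Equation 3.3, $\mathcal V_t\subseteq V(\tau_\alpha)$. We claim that $f_t-\tilde f_t$ is orthogonal to $\mathcal V_t$. This is clear for $t=0$. For $t\ge1$ and $\phi\in\mathcal V_t$ we have $\Pi\phi=\phi$, so

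$$\mathbb E\big[(f_t-\tilde f_t)\phi\big]=\mathbb E\big[\big(Q_t*(f_{t-1}-\tilde f_{t-1})\big)\cdot L_t\phi\big].$$

This vanishes by induction, since $L_t\phi\in\mathcal V_{t-1}$ and $\mathcal V_{t-1}^\perp$ is translation invariant. At $t=T$, the claim says that both the normalizing constant and the coefficient at $\nu$ are correct.

*(a) implies (b).* The filter uses only the data listed in Definition 1.

*(b) implies (c).* Suppose (c) fails. Choose a minimal set $I$, possibly empty, such that $\rho_\nu\otimes Y_I$ is not in band. Then there are $\phi\in V(\rho_\nu)$ and $g_t\in V(\tau_{\beta^t})$ such that $\phi g_I\notin V(\tau_\alpha)$, where $g_I=\prod_{t\in I}g_t$. Put $h=\phi g_I-\Pi(\phi g_I)$. Then $\mathbb E[h]=0$ and $\mathbb E[h\phi g_I]>0$. By minimality and Equation 3.3,

$$\mathbb E[h\phi g_J]=\mathbb E[hg_J]=0\qquad\text{for all }J\subsetneq I.$$

Let there be no mixing. Take $L_t=1+\epsilon g_t$ for $t\in I$ and $L_t=1$ otherwise, and write $L=\prod_tL_t$. Take the priors $P_\eta=(1+\eta h)/n!$. For small $\epsilon>0$ and small $|\eta|$ these inputs are valid, and $\Pi P_\eta$ does not depend on $\eta$. The posterior mean of $\phi$, which is determined by the coefficient at $\nu$, equals

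$$\frac{\mathbb E[L\phi]+\eta\,\epsilon^{|I|}\,\mathbb E[h\phi g_I]}{\mathbb E[L]+\eta\,\epsilon^{|I|}\,\mathbb E[hg_I]}.$$

This is constant in $\eta$ only if $\mathbb E[L]\,\mathbb E[h\phi g_I]=\mathbb E[L\phi]\,\mathbb E[hg_I]$. As $\epsilon\to0$, the left side has a positive limit. The right side tends to zero, because $\nu\ne(n)$ gives $\mathbb E[\phi]=0$. So the coefficient is not recoverable. □

Taking $T=1$ and applying Proposition 2 proves our first main result.

**Theorem 4.** *Let $\alpha,\beta,\nu$ be any partitions of $n$ with $\nu\ne(n)$. Kronecker conditioning with bandlimit $\alpha$, applied to $\beta$-bandlimited likelihoods, is exact at $\nu$ if and only if Inequality 3.1 holds for every $k\ge1$. If the inequality fails for some $k$, no algorithm can compute the posterior coefficient at $\nu$, for all inputs, from the likelihood and the maintained coefficients of the prior.*

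**Example 5.** Let $\alpha=(n-p,1^p)$ with $p\le n-2$, so that all orders up to $p$ are maintained. A partition dominates $\alpha$ exactly when its value of $\operatorname{col}_{n-p-1}$ is less than $n$. By Equation 3.2, the criterion becomes

$$ij(n-p-1)+\nu_{>i}+\beta_{>j}<n\qquad\text{for some }i,j\ge1. \tag{3.4}$$

Let $\beta$ and $\nu$ have orders $q$ and $r$. The choice $i=j=1$ reads $r\le p-q$, which is the guarantee of (Huang et al., 2008). If $n\ge2p+2$, no other choice can succeed, so for these bands their guarantee is optimal among all algorithms.

For wider bands it can be far from optimal. Let $n\ge8$ be divisible by 4 and let $p=3n/4$. Suppose we observe which half of the tracks is occupied by one of two teams, so that $\beta=(n/2,n/2)$. The earlier guarantee covers orders up to $n/4$. Taking $i=1$ and $j=2$ shows that every order up to $n/2+1$ is exact.

**Example 6.** Let $\alpha=(n-p,p)$, so that only unordered marginals are maintained. Let $n\ge3$ and $\beta,\nu\ne(n)$. At $k=1$, the left side of Inequality 3.1 is at least 3 and the right side is at most 2. So no nontrivial coefficient is exact, however large $p$ is. Theorem 21 of (Huang et al., 2008) is printed with a general bandlimit and with $|p-q|$ in place of $p-q$. These two examples show that it should be read with $\alpha=(n-p,1^p)$ and $p\ge q$.

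### 3.3 Several observations

**Corollary 7.**

1. *Suppose $\beta^t=(n-q_t,1^{q_t})$ for each $t$, and let $s=\sum_tq_t$. The filter is exact at $\nu\ne(n)$ if and only if $\min(n,\operatorname{col}_k(\nu)+s)\le\operatorname{col}_k(\alpha)$ for all $k\ge1$.*
2. *For $T=2$ and arbitrary $\alpha,\beta^1,\beta^2,\nu$ given in unary, deciding exactness is coNP-complete.*

*Proof.* For Part 1, Facts 1 and 5 show that $\bigotimes_t\tau_{\beta^t}$ has the same constituents as $X^{\otimes s}$. Replacing $s$ by $\min(s,n-1)$ changes neither these constituents nor the claimed criterion. We may therefore apply Lemma 3 and Proposition 2 with $\beta=(n-s,1^s)$.

Minimizing over $i$ turns the left side of Inequality 3.1 into $\min_j(\operatorname{col}_{jk}(\nu)+\beta_{>j})$. The values at $j=0$ and $j=1$ are $n$ and $\operatorname{col}_k(\nu)+s$. Larger $j$ gives nothing smaller, since $\operatorname{col}_{jk}(\nu)\ge\min(n,\operatorname{col}_k(\nu)+j-1)$ and $\beta_{>j}\ge s-(j-1)$.

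For Part 2, combine Lemma 3, Equation 3.3 and Fact 4. Exactness fails if and only if some three-dimensional table with plane sums $\nu,\beta^1,\beta^2$ has a shape that does not dominate $\alpha$. Such a table is a certificate of polynomial size.

For $\alpha=(2,1^{n-2})$, the condition asks for a table with entries in $\{0,1\}$. Deciding whether a three-dimensional binary table with given plane sums exists is NP-complete, also for unary input (Brunetti et al., 2001; see Ikenmeyer et al., 2017, Section 3). Instances with $\nu=(n)$ are two-dimensional and are solved by Equation 3.2 with $k=1$, so excluding them does not affect hardness. □

Unless P = NP, then, no efficiently checkable criterion covers two general observations.

## 4 Conditioning without Kronecker products

We now turn to running time. For a prior of order $p$ and a likelihood of order $q$, Kronecker conditioning forms matrices $\hat f_\lambda\otimes\hat g_\mu$ with $\Theta(n^{2p+2q})$ entries, however sparse the Clebsch-Gordan matrices may be. We will obtain the same output without forming them.

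**Definition 8.** In the *product problem* for bands $\alpha,\beta,\gamma$, the input consists of the Fourier coefficients of $f\in V(\tau_\alpha)$ and $g\in V(\tau_\beta)$. The output is $\widehat{fg}_\nu$ for all $\nu\trianglerighteq\gamma$.

A conditioning step is the case $\gamma=\alpha$, followed by a normalization of linear cost. We count real arithmetic operations in a straight-line program. Constants that do not depend on the input are precomputed, as the Clebsch-Gordan matrices are in Kronecker conditioning.

Throughout, the orders $p,q,r$ of $\alpha,\beta,\gamma$ are fixed and not all zero, $m=p+q+r$, and $n$ is large. Implied constants may depend on the orders. We assume that each order is at most the sum of the other two. This loses nothing: by Fact 5, coefficients of order beyond that sum are either irrelevant inputs or zero outputs.

### 4.1 Changing to tensor coordinates

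The first step is to pass cheaply between irreducibles and tensor powers of $X$.

**Lemma 9.** *For every $k\ge0$ and $n\ge1$, there is an orthogonal matrix $U_k$ such that*

$$U_k\,X(\sigma)^{\otimes k}\,U_k^\top=\bigoplus_\lambda I_{N_\lambda}\otimes\rho_\lambda(\sigma)\qquad\text{for all }\sigma\in S_n, \tag{4.1}$$

*and such that $U_k$ and $U_k^\top$ can each be applied to a vector in at most $C_kn^k$ operations. Here $N_\lambda$ is the multiplicity of $\rho_\lambda$, and $C_k$ depends only on $k$.*

*Proof.* See Appendix A. The lemma is a variant of the linear-time transform of (Clausen & Hühne, 2017). □

Let $Z_f$ be the block diagonal matrix, shaped as in Equation 4.1 with $k=p$, that has $d_\lambda\hat f_\lambda/n!$ in the first copy of each $\rho_\lambda$ and zeros elsewhere. Put $F=U_p^\top Z_fU_p$, and define $G$ from $g$ in the same way. By Equation 2.1,

$$f(\sigma)=\langle F,X(\sigma)^{\otimes p}\rangle,\qquad g(\sigma)=\langle G,X(\sigma)^{\otimes q}\rangle.$$

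If $H=\mathbb E[fg\,X^{\otimes r}]$, then the desired outputs appear as diagonal blocks of $n!\,U_rHU_r^\top$. Applying Lemma 9 to each row and column, these conversions cost $O(n^{2p}+n^{2q}+n^{2r})$. It remains to compute $H$ from $F$ and $G$.

### 4.2 Averaging over the group

For a set partition $\pi$ of $[m]=\{1,\dots,m\}$, let $\xi_\pi$ be the indicator vector of the tuples in $[n]^m$ that are constant on each block of $\pi$. For $n\ge m$, these vectors are related by a unitriangular matrix to the indicators of the $S_n$-orbits on $[n]^m$. They therefore form a basis of the invariant vectors. Let $W$ be the inverse of their Gram matrix, and note that $W$ is positive definite.

The average of $X^{\otimes m}$ is the orthogonal projection onto the invariant vectors, so

$$\mathbb E[X^{\otimes m}]=\sum_{\pi,\pi'}W_{\pi\pi'}\,\xi_\pi\xi_{\pi'}^\top. \tag{4.2}$$

Consequently $H=\sum_{\pi,\pi'}W_{\pi\pi'}H^{\pi\pi'}$, where for $z,z'\in[n]^r$,

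$$H^{\pi\pi'}_{zz'}=\sum_{x,x'\in[n]^p}\ \sum_{y,y'\in[n]^q}F_{xx'}\,G_{yy'}\,\xi_\pi(x,y,z)\,\xi_{\pi'}(x',y',z'). \tag{4.3}$$

Say that a block *touches* $F$, $G$ or $H$ if it contains one of the first $p$, the middle $q$ or the last $r$ positions, respectively. The *type* of $\pi$ is $t(\pi)=(a,b,c,d)$, where $a$, $b$, $c$ and $d$ count the blocks that touch exactly $\{F,G\}$, $\{G,H\}$, $\{F,H\}$ and $\{F,G,H\}$. Counting positions gives

$$a+c+d\le p,\qquad a+b+d\le q,\qquad b+c+d\le r. \tag{4.4}$$

To evaluate Equation 4.3, give each block of $\pi$ and each block of $\pi'$ its own index in $[n]$. These indices vary freely, because the vectors $\xi_\pi$ impose only equalities. Indices that touch only $F$ can be summed out of $F$ at the start, and likewise for $G$. The result does not depend on indices that touch only $H$, so it is copied along them at the end. Entries of $H^{\pi\pi'}$ that match no assignment of indices are zero. These steps cost $O(n^{2p}+n^{2q}+n^{2r})$.

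If $t(\pi)+t(\pi')=(a,b,c,d)$, what remains is a batch of $n^d$ independent products of an $n^c\times n^a$ matrix by an $n^a\times n^b$ matrix. The batch is encoded by the trilinear form

$$\mathcal M_n(a,b,c,d)=\sum_{u\in[n]^d}\ \sum_{i\in[n]^a,\ j\in[n]^b,\ l\in[n]^c}\mathsf F_{uli}\,\mathsf G_{uij}\,\mathsf H_{ulj},$$

whose outputs are the coefficients of the variables $\mathsf H_{ulj}$. We have proved the following.

**Proposition 10.** *Algorithm 1 solves the product problem. It uses $O(n^{2\max(p,q,r)})$ operations, plus one batch $\mathcal M_n(t(\pi)+t(\pi'))$ for each of a constant number of pairs $(\pi,\pi')$.*

> **Algorithm 1:** Pseudocode for the pointwise product in tensor coordinates.
>
> **input:** $\hat f_\lambda$ for $\lambda\trianglerighteq\alpha$, and $\hat g_\mu$ for $\mu\trianglerighteq\beta$
>
> **output:** $\widehat{fg}_\nu$ for $\nu\trianglerighteq\gamma$
>
> 1. $F\leftarrow U_p^\top Z_fU_p$; $\ G\leftarrow U_q^\top Z_gU_q$; $\ H\leftarrow0$.
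> 2. **foreach** pair $(\pi,\pi')$ of set partitions of $[m]$ **do** compute $H^{\pi\pi'}$ by a batch of matrix products, and add $W_{\pi\pi'}H^{\pi\pi'}$ to $H$.
> 3. **return** the required diagonal blocks of $n!\,U_rHU_r^\top$.

**Example 11.** Let $p=q=r=1$ and $n\ge3$. Write $f=1+\langle F_0,X\rangle$ and $g=1+\langle G_0,X\rangle$, where $F_0$ and $G_0$ have zero row and column sums. Let $J$ be the all-ones matrix, let $C=I-J/n$, and let $\circ$ denote the entrywise product. The sum over set partitions collapses to

$$H=\Big(1+\frac{\langle F_0,G_0\rangle}{n-1}\Big)\frac Jn+\frac{F_0+G_0}{n-1}+\frac{n}{(n-1)(n-2)}\,C(F_0\circ G_0)C.$$

Multiplying by $C$ only subtracts row or column means, so the update takes $O(n^2)$ operations.

### 4.3 The exponent of conditioning

Let $\omega(a,b,c)$ be the infimum of all $w$ such that an $n^a\times n^b$ matrix can be multiplied by an $n^b\times n^c$ matrix in $O(n^w)$ operations. It is symmetric in its arguments and is at least the sum of any two of them. It equals $a+b+c$ when one argument is zero. As usual, $\omega=\omega(1,1,1)$.

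**Theorem 12.** *Let $\alpha,\beta,\gamma$ be any bands whose orders $p,q,r$ are as above. Let $\delta\in\{0,1\}$ be the parity of $p+q+r$, and put*

$$e=2\delta+\omega(p+q-r-\delta,\ \ q+r-p-\delta,\ \ p+r-q-\delta).$$

1. *With schoolbook matrix multiplication, Algorithm 1 solves the product problem in $O(n^{p+q+r-\delta})$ operations.*
2. *With fast matrix multiplication, it takes $O(n^{e+\varepsilon})$ operations, for every $\varepsilon>0$.*
3. *Every straight-line program for the product problem takes $\Omega(n^e)$ operations.*

*Proof.* Adding Inequalities 4.4 gives $2(a+b+c+d)\le m$. So the coordinates of any type sum to at most $(m-\delta)/2$, and each batch in Proposition 10 has schoolbook cost $O(n^{m-\delta})$. The number $2\max(p,q,r)$ is even and at most $m$, so it too is at most $m-\delta$. This proves Part 1.

For the other two parts, define

$$\Phi(a,b,c,d)=d+\omega(a,b,c),\qquad t^*=\Big(\tfrac{p+q-r-\delta}2,\ \tfrac{q+r-p-\delta}2,\ \tfrac{p+r-q-\delta}2,\ \delta\Big).$$

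The vector $t^*$ has nonnegative integer coordinates and makes Inequalities 4.4 tight. Moreover $e=\Phi(2t^*)\ge2\max(p,q,r)$. A batch $\mathcal M_n(t)$ costs $O(n^{\Phi(t)+\varepsilon})$, and Lemma 15 in Appendix B shows that $\Phi(t(\pi)+t(\pi'))\le\Phi(2t^*)$. This proves Part 2.

For Part 3, note that the outputs are the numbers $n!\,\mathbb E[fgh]$ as $h$ runs over a basis of $V(\tau_\gamma)$. So the trilinear form of the problem is, up to scale, $\mathbb E[fgh]$ on $V(\tau_\alpha)\times V(\tau_\beta)\times V(\tau_\gamma)$. We will find subspaces on which this form is a nonzero multiple of $\mathcal M_s(2t^*)$, with $s=\Theta(n)$.

*The subspaces.* Write $t^*=(a,b,c,\delta)$, and take $N=a+b+c+\delta$ labels. Of these, $a$ belong to $f$ and $g$, $b$ to $g$ and $h$, $c$ to $f$ and $h$, and $\delta$ to all three. Thus $f$, $g$ and $h$ have $p$, $q$ and $r$ labels.

Let $s=\lfloor n/(3N)\rfloor$. For each label $\ell$ and each $i\in[s]$, choose $v_{\ell,i}\in\mathbb R^n$ with nonzero entries $(2,-1,-1)$, in such a way that all supports are disjoint. The entries of each vector sum to 0. Their squares sum to 6, and so do their cubes.

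For an assignment $x$ of values in $[s]$ to the labels of $f$, let $v_x$ be the sum of $\bigotimes_\ell v_{\ell,x_\ell}$ over all $p!$ orderings of those labels. This tensor is symmetric and vanishes on tuples with a repeated entry. Such tensors form a copy of $\tau_{(n-p,p)}$, and $(n-p,p)\trianglerighteq\alpha$. Therefore

$$f_{xx'}(\sigma)=v_x^\top X(\sigma)^{\otimes p}\,v_{x'}$$

lies in $V(\tau_\alpha)$. Define $g_{yy'}\in V(\tau_\beta)$ and $h_{zz'}\in V(\tau_\gamma)$ in the same way.

*The restricted form.* Call $(x,y,z)$ *consistent* if the three assignments agree on all shared labels. Expand $v_x\otimes v_y\otimes v_z$ into pure tensors, one for each triple of orderings. The inner product of a pure tensor with $\xi_\pi$ is a product over the blocks of $\pi$.

A singleton block contributes 0. So does a block containing two different vectors $v_{\ell,i}$. Each label occupies only two or three positions, so its positions cannot be split without creating a singleton. The inner product is therefore $6^N$ if $(x,y,z)$ is consistent and $\pi$ groups the positions by label, and it is 0 otherwise. Summing over orderings,

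$$\xi_\pi^\top(v_x\otimes v_y\otimes v_z)=w_\pi\cdot\mathbb 1\{(x,y,z)\text{ consistent}\},$$

where $w$ is a nonzero vector that does not depend on $x,y,z$. Equation 4.2 now gives

$$\mathbb E[f_{xx'}\,g_{yy'}\,h_{zz'}]=(w^\top Ww)\cdot\mathbb 1\{(x,y,z)\text{ consistent}\}\cdot\mathbb 1\{(x',y',z')\text{ consistent}\}.$$

Each indicator is the coefficient array of $\mathcal M_s(t^*)$, so their product is that of $\mathcal M_s(2t^*)$. The scalar $w^\top Ww$ is positive because $W$ is positive definite.

By Lemma 14 in Appendix B, the form $\mathbb E[fgh]$ has tensor rank at least $s^e/2$. A real bilinear map computed by a straight-line program has rank at most twice the number of operations, even if divisions are allowed (Strassen, 1973; Bürgisser et al., 1997, Chapters 7 and 14). Part 3 follows. □

Table 1 lists some cases. (Alman et al., 2025) prove $\omega<2.372$, and the preprint (OpenAI, 2026) states $\omega\le9/4$. Our proofs use no particular bound on $\omega$.

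| $(p,q,r)$ | Schoolbook cost of Algorithm 1 | Optimal exponent $e$ |
|---|---|---|
| $(p,1,p)$ | $O(n^{2p})$ | $2p$ |
| $(p,q,p-q)$ | $O(n^{2p})$ | $2p$ |
| $(3,2,3)$ | $O(n^8)$ | $\omega(2,2,4)$ |
| $(p,p,p)$, $p$ even | $O(n^{3p})$ | $p\,\omega$ |
| $(p,p,p)$, $p$ odd | $O(n^{3p-1})$ | $2+(p-1)\,\omega$ |

Table 1: Cost of the product problem.

In the first two rows, the upper and lower bounds agree up to a constant factor, and fast matrix multiplication is not needed.

**Corollary 13.** *Let $\alpha$ have fixed order $p\ge1$.*

1. *Suppose the mixing distribution is supported on a bounded number of permutations, and the likelihood is an arbitrary first-order function. Then a full step of the bandlimited filter takes $O(D^2)$ operations.*
2. *For any likelihood band, all posterior coefficients at which conditioning is exact can be computed in $O(D^2)$ operations.*

*Proof.* In Part 1, conditioning is covered by the first row of Table 1. For mixing, we need $\rho_\lambda(\sigma)\hat f_\lambda$ for a bounded number of permutations $\sigma$. Up to known scalars, these are blocks of $U_pX(\sigma)^{\otimes p}U_p^\top Z_f$. Since $X(\sigma)^{\otimes p}$ only permutes coordinates, Lemma 9 computes this matrix in $O(n^{2p})$ operations.

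For Part 2, let the likelihood band have order $q$. The band of $\alpha$ lies inside that of $(n-p,1^p)$. So by Lemma 3 and Example 5, every exact $\nu\neq(n)$ has order at most $p-q$ once $n\ge2p+2$. If there is such a $\nu$, the second row of Table 1 applies with $\gamma=(n-p+q,1^{p-q})$. □

## 5 Related work

### 5.1 Previous work on Fourier-domain conditioning

The closest work is (Huang et al., 2008), with journal version (Huang et al., 2009). Theorem 4 sharpens the report's Theorem 21, which rests on the first-row inequality of (Murnaghan, 1938). Theorem 12 computes the same quantity as its Proposition 19. We beat the running time conjectured there by using a different algorithm, and we make no claim about the sparsity of Clebsch-Gordan matrices.

The FFT-based update of (Kondor et al., 2007) is designed for likelihoods of a special form. (Huang et al., 2008) put its cost at $O(D^2n^2)$ for an observation of one track, and we know of no bound for it better than $O(D^2n)$. More recently, (Belis et al., 2026) propose a quantum algorithm that avoids bandlimiting. We are not aware of an earlier converse to the exactness theorem, or of matching bounds on the cost of conditioning.

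### 5.2 Previous work on Kronecker products

The connection between products of permutation characters and integer tables is developed in (Snapper, 1971). (Vallejo, 2000) and (Avella-Alaminos & Vallejo, 2010) relate dominance-minimal tables to minimal constituents of Kronecker products, and (Dvir, 1993) finds the largest width and height of a constituent. Proposition 2 is a short step from this work, and the network behind Equation 3.2 is classical (Ford & Fulkerson, 1962). Our contribution in Section 3 is the resulting characterization of exactness and recoverability. The use of discrete tomography in Corollary 7 follows (Ikenmeyer et al., 2017).

### 5.3 Previous work on fast algorithms

(Clausen & Hühne, 2017) compute Fourier transforms of $S_{n-k}$-invariant functions in linear time, and (Iglesias & Natale, 2017) factor the transform on the Johnson graph into sparse orthogonal matrices. We include a proof of Lemma 9 because we need an orthogonal version on all of $[n]^k$. Equation 4.2 is the Weingarten formula for $S_n$ (see Banica & Speicher, 2009). Evaluating a set partition by summing and copying along indices is familiar from equivariant neural networks (Pan & Kondor, 2022). Appendix B uses a rank argument of (Schönhage, 1981) and the construction of (Ruzsa & Szemerédi, 1978). The new steps are to identify the dominant batch of matrix products and to embed that batch back into conditioning.

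## 6 Future research

**Dependence on the order.** Algorithm 1 loops over all pairs of set partitions of $[m]$, so its constants grow very quickly with the orders. Our running times are asymptotic in $n$, and we report no experiments. It would be useful to have a first-order update whose cost per stored coefficient is polynomial in $p$.

**The size of the error.** Theorem 4 says where an error is unavoidable in the worst case. It does not bound that error for smooth priors or over long runs.

**Projection.** (Huang et al., 2008) follow conditioning with a quadratic program that restores nonnegative marginals. Our running times do not include that step.

## 7 Conclusions

We have characterized the Fourier coefficients that survive a bandlimited conditioning step, and shown that no other algorithm recovers more of them. We have also determined the exponent of this step for all fixed orders, in terms of the exponents of matrix multiplication. In the basic setting of identity management, with pairwise mixing and first-order observations, the filter runs in time proportional to the size of its state.

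## A Decomposing tensor powers in linear time

We build $U_k$ along the chain $S_1\subset S_2\subset\cdots\subset S_n$. With a suitable choice of bases, the last stage changes only $O(n^{k-1})$ of the $n^k$ coordinates.

*Proof of Lemma 9.* Write $X_n$ and $U_{n,k}$ to show the dependence on $n$. Let $B_j$ be the number of set partitions of $[j]$, and put $C_0=0$ and $C_k=C_{k-1}+2B_{2k+1}$. We use induction on $n$, for all $k$ at once. If $n=1$ or $k=0$, take $U_{n,k}=1$.

Otherwise, sort the tuples in $[n]^k$ by the set $I$ of positions that hold the value $n$. This identifies the restriction of $X_n^{\otimes k}$ to $S_{n-1}$ with $\bigoplus_{I\subseteq[k]}X_{n-1}^{\otimes(k-|I|)}$. Let $U'=\bigoplus_IU_{n-1,k-|I|}$. Let $U$ be any orthogonal matrix satisfying Equation 4.1. One exists because equivalent orthogonal representations are orthogonally equivalent (see Huang et al., 2008, Theorem 40).

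By the branching property of the Gel'fand-Tsetlin basis, after reordering their output coordinates, both $U$ and $U'$ carry the action of $S_{n-1}$ to the same matrices $\bigoplus_\mu I_{b_\mu}\otimes\rho_\mu$. Here $\mu$ ranges over partitions of $n-1$ whose order, $n-1-\mu_1$, is at most $k$. The $\rho_\mu$ are absolutely irreducible. So in these coordinates, Schur's lemma gives

$$U=\Big(\bigoplus_\mu O_\mu\otimes I_{d_\mu}\Big)U', \tag{A.1}$$

where each $O_\mu$ is an orthogonal $b_\mu\times b_\mu$ matrix.

Suppose $\mu$ has order exactly $k$. Adding a box outside its first row gives a partition of order $k+1$, which does not occur in $X_n^{\otimes k}$. So the copies of $\rho_\mu$ lie one each in the copies of $\rho_{\mu^+}$, where $\mu^+$ is $\mu$ with a box added to its first row.

Multiply $U$ on the left by the matrix that is $O_\mu^\top\otimes I_{d_{\mu^+}}$ on those copies of $\rho_{\mu^+}$ and the identity elsewhere. This preserves Equation 4.1 and turns $O_\mu$ into the identity. The only other matrices in Equation A.1 that can change belong to the other partitions obtained by removing a box from $\mu^+$, and these have order $k-1$. We may therefore arrange that $O_\mu$ is the identity for every $\mu$ of order $k$. Let $U_{n,k}$ be the resulting matrix $U$.

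Each remaining $\mu$ has $d_\mu\le n^{k-1}$ by Fact 5. Also, $\sum_\mu b_\mu^2$ is the number of $S_{n-1}$-orbits on $[n]^{2k}$, which is at most $B_{2k+1}$. So the first factor in Equation A.1 costs at most $2B_{2k+1}n^{k-1}$ operations. By induction, the total cost is at most

$$C_k(n-1)^k+C_{k-1}\big(n^k-(n-1)^k\big)+2B_{2k+1}n^{k-1}\le C_kn^k,$$

where we used $n^k-(n-1)^k\ge n^{k-1}$. Transposing Equation A.1 gives the same bound for $U_{n,k}^\top$. □

For fixed $k$, the matrices $O_\mu$ from all stages contain only $O(n)$ real numbers. Together with $W$, they take the place of the Clebsch-Gordan tables.

## B Comparing batches of matrix products

The *rank* of a trilinear form is the least number of products of three linear forms, one in each group of variables, that sum to it. A *restriction* is obtained by linear substitutions within each group, and it cannot increase the rank. We use the standard fact that $\omega(a,b,c)$ is also the infimum of all $w$ for which $\mathcal M_s(a,b,c,0)$ has rank $O(s^w)$ (Lotti & Romani, 1983; Bürgisser et al., 1997). Directly from the definition,

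$$\mathcal M_s(t+t')=\mathcal M_s(t)\otimes\mathcal M_s(t'),\qquad\mathcal M_s(t)^{\otimes i}=\mathcal M_{s^i}(t).$$

**Lemma 14.** *For $s\ge2$ and $K\ge1$, the direct sum of $K$ copies of $\mathcal M_s(t)$ has rank at least $\frac12Ks^{\Phi(t)}$.*

*Proof.* By absorbing $s^d$ into $K$, we may assume that $t=(a,b,c,0)$. Write $\mathcal M=\mathcal M_s(t)$, and let $K\odot\mathcal M$ denote the direct sum. Its rank $R$ is at least $K$, so $\ell=\lceil R/K\rceil\le2R/K$.

The form $K\odot\mathcal M$ is a restriction of $K\ell$ independent scalar products. Tensoring with $\mathcal M^{\otimes i}$ shows that $K\odot\mathcal M^{\otimes(i+1)}$ is a restriction of $\ell$ copies of $K\odot\mathcal M^{\otimes i}$. By induction, $K\odot\mathcal M_{s^i}(t)$ has rank at most $K\ell^i$ for all $i$. Hence $s^{\omega(a,b,c)}\le\ell\le2R/K$. □

**Lemma 15.** *If the nonnegative integer vectors $t$ and $t'$ both satisfy Inequalities 4.4, then $\Phi(t+t')\le\Phi(2t^*)$.*

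*Proof.* A *move* $t_1\to t_2$ replaces $t_0+t_1$ by $t_0+t_2$, where $t_0$ is any nonnegative integer vector. We first show that the following moves, and their images under permutations of the first three coordinates, never decrease $\Phi$.

1. $(0,0,0,0)\to(1,0,0,0)$.
2. $(1,0,0,0)\to(0,0,0,1)$.
3. $(0,0,0,1)\to(0,1,1,0)$.
4. $(0,0,0,2)\to(1,1,1,0)$.

In the first three moves, $\mathcal M_s(t_1)$ is a restriction of $\mathcal M_s(t_2)$. For Move 1, keep a single term. For Move 2, identify all the variables $\mathsf H_u$ in $\sum_u\mathsf F_u\mathsf G_u\mathsf H_u$. For Move 3, set the off-diagonal variables $\mathsf H_{lj}$ to zero in $\sum_{l,j}\mathsf F_l\mathsf G_j\mathsf H_{lj}$. After tensoring with $\mathcal M_s(t_0)$, Lemma 14 gives $s^{\Phi(t_0+t_1)}=O(s^{\Phi(t_0+t_2)+\varepsilon})$ for every $\varepsilon>0$, as required.

For Move 4, we use the theorem of (Behrend, 1946): there is a set $A$ of $s^{1-o(1)}$ integers in $[1,s/3]$ with no nontrivial three-term arithmetic progression. In $\sum_{l,i,j}\mathsf F_{li}\mathsf G_{ij}\mathsf H_{lj}$, set all variables to zero except

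$$\mathsf F_{u,\,u+v},\qquad\mathsf G_{u+v,\,u+2v},\qquad\mathsf H_{u,\,u+2v}\qquad(1\le u\le s/3,\ v\in A).$$

In a surviving term, the numbers $i-l$, $j-i$ and $(j-l)/2$ all lie in $A$, so they are equal. Each remaining variable determines $(u,v)$, so we are left with $K=s^{2-o(1)}$ independent scalar products. Thus $\mathcal M_s(t_0+t_2)$ restricts to $K$ copies of $\mathcal M_s(t_0)$. Lemma 14 gives $\Phi(t_0+t_2)\ge2+\Phi(t_0)=\Phi(t_0+t_1)$.

We next show that any $t=(a,b,c,d)$ satisfying Inequalities 4.4 can be moved to $t^*$. Suppose one of the inequalities is strict. By the symmetry among $F$, $G$ and $H$, we may assume that $b+c+d<r$.

- If $a>0$, apply Move 2.
- If $a=0$ and $d>0$, apply Move 3.
- If $a=d=0$, then $b+c<r\le p+q$, so $c<p$ or $b<q$. Increase that coordinate by Move 1.

In each case, Inequalities 4.4 remain true and the sum of their left sides increases. So after finitely many moves, all three are equalities. Now apply Move 4, which preserves the left sides, until $d\le1$. Adding the three equalities gives $2(a+b+c)+3d=m$, so $d=\delta$. Solving them for $a$, $b$ and $c$ gives $t=t^*$.

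Moving first $t$ and then $t'$ to $t^*$ yields $\Phi(t+t')\le\Phi(t^*+t')\le\Phi(2t^*)$. □
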